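\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Proving the Consistency of Quartet Neighbor Joining by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kreidl's theorem that quartet neighbor joining
(`quartet-NJ') is statistically consistent under the multispecies
coalescent model. The underlying cherry picking theorem is deduced from the
fact that the distance to a subtree is convex along every path of a tree.
No leaves are counted, no subtrees are compared in size, and no center of
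the tree is chosen. The same argument proves the classical cherry picking
theorem. An example on fourteen taxa shows that the admissible size of the
perturbation parameter of quartet-NJ has to depend on the species tree.
\end{abstract}

\tableofcontents

\section{Introduction}

Gene trees need not agree with the tree of the species from which they are
sampled. Under the multispecies coalescent model, however, the
distributions of unrooted quartet gene trees determine the unrooted species
tree (Allman et al.\ \cite{ADR}). Kreidl \cite{Kreidl} turned this fact
into an algorithm, quartet-NJ. It computes a `depth' for each pair of taxa
from the observed quartet frequencies, joins a deepest pair, and repeats. A
parameter $\epsilon>0$ keeps the depths finite. His main theorem
\cite[Theorem 16]{Kreidl} states that the output has a limit as
$\epsilon\to0$, and that this limit is a statistically consistent estimate
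of the species tree. The difficulty lies in the `cherry picking theorem':
for the exact quartet probabilities, every deepest pair is a cherry.

Let us review the arguments available for statements of this kind.

(1) The classical cherry picking theorem for tree metrics is due to Saitou
and Nei \cite{SN} and Studier and Keppler \cite{SK}; see Bryant
\cite{Bryant} for another proof and a discussion of earlier ones. Mihaescu
et al.\ \cite{MLP} work with its formulation by sums of quartet weights.
The classical theorem does not directly apply to the weights of quartet-NJ
(see Remark \ref{rem:classical}).

(2) Kreidl's proof, the only one of his theorem known to us, adapts a
classical argument. It compares a non-cherry with a cherry in the smaller
of two subtrees, treats the case of a single leaf separately, and otherwise
splits the difference of the depths into five sums, which are balanced
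against each other by counting leaves.

(3) The simplest proof of the classical theorem that we know is that of
Weller \cite{Weller}, who follows Vach and Degens \cite{VD}. He bounds the
score of a pair by the `leaf-status' of an interior node on its path, that
is, by the sum of the distances from that node to all leaves. Equality
holds exactly for cherries. He then computes the change of the leaf-status
across an edge in terms of numbers of leaves, shows by induction that it
grows away from a node of minimal status, and finds a better cherry by a
case distinction.

(4) Yourdkhani and Rhodes \cite{YR} prove the consistency of a different
method, which converts estimated quartet branch lengths into a distance
matrix and passes it to a distance method.

Our proof is closest to (3), and the idea of bounding the score of a pair
by a function on the tree that is exact at cherries should be credited to
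that work. We use the sum of the distances to all \emph{paths between two
leaves}. This function bounds the depth term by term, and all remaining
steps of (3) are replaced by the observation that it is convex. Convexity
of distances on trees is itself well known, for instance in location theory
(Dearing et al.\ \cite{DFL}). The passage to empirical frequencies is by
continuity and the law of large numbers, as in \cite{Kreidl}. We shorten it
by regarding $\epsilon$ as one more error in the input, and we obtain the
limit $\epsilon\to0$ by comparing polynomials. No result of \cite{Kreidl}
is assumed.

Section \ref{sect:model} fixes notation and recalls the quartet
probabilities. Section \ref{sect:cherry} proves the cherry picking theorem,
and Section \ref{sect:algorithm} the main theorem. Section
\ref{sect:example}, which is not needed for the proof, shows that no fixed
$\epsilon$ works for all species trees.

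\section{The multispecies coalescent model}\label{sect:model}

\subsection{Overview}

Let $T$ be a set of $n\geq4$ taxa, related by a rooted binary species tree
with positive finite edge lengths in coalescent units. One gene lineage is
sampled from each taxon and followed backwards in time. Any two lineages in
the same branch, or in the infinite branch above the root, coalesce at rate
$1$. This produces a random gene tree, whose leaves we also label by $T$.

Let $S$ be the unrooted species tree, with every edge regarded as an
interval of the given length. We write $[u,v]$ for the path between two
points of $S$, and $d$ for the distance between points or subsets of $S$.
An edge is \emph{interior} if neither of its ends is a leaf. Two leaves
form a \emph{cherry} if they are adjacent to the same node, which we call
the \emph{node of the cherry}.

Four distinct taxa carry three \emph{quartets} $(ij,kl)$, $(ik,jl)$ and
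$(il,jk)$. The tree $S$ \emph{displays} $(ij,kl)$ if $[i,j]$ and $[k,l]$
are disjoint. Exactly one of the three quartets is displayed, and the path
connecting its two disjoint paths is its \emph{interior branch}. For
$X\subset T$ with $|X|\geq3$, let $S_X$ be the subtree spanned by $X$, with
nodes of degree two suppressed. On $X$ it displays the same quartets as
$S$, with the same interior branch lengths. Estimates of these trees are
always compared with them as leaf-labelled topologies.

\subsection{Quartet distributions}

Let $P(ij,kl)$ be the probability that the gene tree displays $(ij,kl)$. We
include the standard derivation of the following formula.

\begin{lemma}[Allman et al.\ {\cite[Section 4.1]{ADR}}]\label{lem:P}
If $S$ displays $(ij,kl)$ and $t=d([i,j],[k,l])$, then
\[
P(ij,kl)=1-\tfrac23e^{-t},\qquad P(ik,jl)=P(il,jk)=\tfrac13e^{-t}.
\]
\end{lemma}

\begin{proof}
We need only follow the four lineages. Up to symmetry, the rooted species
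tree on their taxa is $(((i,j){:}t,k),l)$ or $((i,j){:}t_1,(k,l){:}t_2)$
with $t_1+t_2=t$. With probability $1-e^{-t}$ there is a coalescence in a
branch whose length is indicated, and then the gene tree displays
$(ij,kl)$. Otherwise the lineages of $i,j,k$ enter a common branch before
any coalescence, and by their exchangeability the three quartets are
equally likely.
\end{proof}

\section{A cherry picking theorem}\label{sect:cherry}

\subsection{Depth of a pair and convexity}

We state Kreidl's definitions for arbitrary input values.

\begin{definition}[Weight and depth]
A \emph{table} on $X\subset T$ assigns a real number $s(ij,kl)<1$ to each
quartet on $X$. Its \emph{weights} and \emph{depths} are
\[
w_s(ij,kl)=-\log\bigl(\tfrac32(1-s(ij,kl))\bigr),\qquad
f_s(i,j)=\sum_{\{k,l\}\subset X}w_s(ij,kl).
\]
All pairs consist of two distinct taxa, and we put $w_s(ij,kl)=0$ if
$\{k,l\}$ meets $\{i,j\}$. For the table $P$ on $T$ we simply write $w$ and
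$f$.
\end{definition}

Summing over ordered pairs would double all depths and change nothing
below. By Lemma \ref{lem:P}, for four distinct taxa,
\begin{equation}\label{eqn:w}
\begin{aligned}
w(ij,kl)&=d([i,j],[k,l]) &&\text{if $S$ displays $(ij,kl)$,}\\
w(ij,kl)&<0 &&\text{otherwise.}
\end{aligned}
\end{equation}
This is the only property of the weights used in the next proof.

\begin{theorem}[Cherry picking]\label{thm:cherry}
Every pair of maximal depth $f$ is a cherry of $S$.
\end{theorem}

\begin{proof}
For a point $u$ of $S$ put
\[
h(u)=\sum_{\{k,l\}\subset T}d(u,[k,l]).
\]

(a) \emph{The function $h$ is convex along every path.} As $u$ moves along
a path at unit speed, its distance to $[k,l]$ first decreases at rate $1$,
then stays zero, then increases at rate $1$, where any of these phases may
be absent. So each summand is convex.

(b) \emph{If $(p,q)$ is a cherry with node $x$, then $f(p,q)=h(x)$.} In
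fact $w(pq,kl)=d(x,[k,l])$ for every pair $\{k,l\}$. If this pair meets
$\{p,q\}$, then $[k,l]$ passes through $x$ and both sides vanish. Otherwise
$(pq,kl)$ is displayed, and its interior branch starts at $x$.

(c) \emph{If $(i,j)$ is not a cherry and $u\in[i,j]$, then $f(i,j)<h(u)$.}
Each weight $w(ij,kl)$ is either equal to $d([i,j],[k,l])$ or at most zero,
so it is at most $d(u,[k,l])$. If $k$ and $l$ branch off $[i,j]$ at two
different nodes, the weight is negative and the inequality is strict. Such
$k,l$ exist because $(i,j)$ is not a cherry.

Now let $(i,j)$ be a non-cherry, and take a point $u$ on an interior edge
of $[i,j]$. Extend this edge to a maximal path $[x,y]$ of interior edges.
By maximality, $x$ and $y$ are each adjacent to two leaves. By (c) and (a),
\[
f(i,j)<h(u)\leq\max\{h(x),h(y)\},
\]
and by (b) the right hand side is the depth of a cherry.
\end{proof}

\begin{remark}\label{rem:classical}
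Classical neighbor joining maximizes the depth formed from the weights
\[
\tfrac14\bigl(d(i,k)+d(i,l)+d(j,k)+d(j,l)\bigr)
-\tfrac12\bigl(d(i,j)+d(k,l)\bigr),
\]
see \cite[Theorem 7]{MLP}. On four taxa with interior branch length $t$,
these equal $t$ for the displayed quartet and $-t/2$ for the other two.
Thus \eqref{eqn:w} holds, and the above argument proves the classical
theorem for binary trees as well. Quartet-NJ penalizes a wrong quartet
less, since $-\log(\frac32-\frac12e^{-t})>-t/2$. So Theorem
\ref{thm:cherry} is the stronger of the two statements.
\end{remark}

\subsection{Stability of cherry picking}

For a real function $s$ on the quartets of $X$, let $\|s-P\|$ be the
maximum of $|s-P|$ over these quartets.

\begin{corollary}\label{cor:stable}
There is a $\delta>0$, depending only on $S$, with the following property.
If $X\subset T$, $|X|\geq4$ and $\|s-P\|<\delta$, then $s$ is a table on
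$X$, and every pair of maximal depth $f_s$ is a cherry of $S_X$.
\end{corollary}

\begin{proof}
Let $s$ be the restriction of $P$ to $X$. Its entries are less than $1$,
and its weights satisfy \eqref{eqn:w} for $S_X$. By Theorem
\ref{thm:cherry}, some cherry of $S_X$ is strictly deeper than every
non-cherry. These finitely many strict inequalities persist for nearby $s$
by continuity, and there are only finitely many $X$.
\end{proof}

\section{Quartet neighbor joining}\label{sect:algorithm}

\subsection{The algorithm and the limit $\epsilon\to0$}

Given quartet frequencies $r$, quartet-NJ uses the perturbed weights
$-\log(\frac32(1+\epsilon-r(ij,kl)))$. These are just the weights of the
table $r-\epsilon$. We write Kreidl's procedure
\cite[Algorithms 10 and 14]{Kreidl} recursively, and let the node that
joins $i$ and $j$ inherit the name $i$.

\begin{algorithm}[Quartet-NJ]\label{alg:QNJ}
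\textbf{Input}: A set $X\subset T$ with $|X|\geq3$, a value
$r(ij,kl)\in[0,1]$ for each quartet on $X$, and $\epsilon>0$.

\textbf{Output}: An unrooted binary tree on $X$, denoted by
$\tilde S_\epsilon$ when $X=T$.

\textbf{Step 1.} If $|X|=3$, return the unique such tree.

\textbf{Step 2.} Choose a pair $(i,j)$ of maximal depth $f_{r-\epsilon}$.

\textbf{Step 3.} On $X'=X\setminus\{j\}$ define
\[
r'(ik,lm)=\tfrac12\bigl(r(ik,lm)+r(jk,lm)\bigr),
\]
and $r'=r$ on the quartets not containing $i$.

\textbf{Step 4.} Run the algorithm on $X',r',\epsilon$. In the resulting
tree replace the leaf $i$ by the cherry $(i,j)$, and return this tree.
\end{algorithm}

For a limit in $\epsilon$ to make sense, ties in Step 2 must be broken by a
rule that does not depend on $\epsilon$. We take the first deepest pair in
an ordering of the pairs fixed beforehand. Random choices are covered by
drawing such an ordering in advance for each level of the recursion.

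\begin{lemma}\label{lem:limit}
For fixed $X$ and $r$, the output of Algorithm \ref{alg:QNJ} is the same
for all sufficiently small $\epsilon>0$.
\end{lemma}

\begin{proof}
We use induction on $|X|$, the case $|X|=3$ being trivial. Maximizing
$f_{r-\epsilon}(i,j)$ amounts to minimizing
\[
\prod_{\{k,l\}\subset X\setminus\{i,j\}}\bigl(1+\epsilon-r(ij,kl)\bigr),
\]
which is a polynomial in $\epsilon$. The difference of two polynomials is
either identically zero or of constant nonzero sign for all small
$\epsilon>0$. Hence Step 2 chooses the same pair for all small $\epsilon$.
Then $X'$ and $r'$ do not depend on $\epsilon$ either, and the induction
hypothesis applies.
\end{proof}

\subsection{Statistical consistency}

We can now prove the main theorem \cite[Theorem 16]{Kreidl}.

\begin{theorem}[Statistical consistency of quartet-NJ]\label{thm:main}
Let $\tilde S_\epsilon$ be computed from the relative quartet frequencies
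in $N$ independent gene trees. The limit
$\lim_{\epsilon\to0}\tilde S_\epsilon$ exists for every sample. Moreover,
there is a constant $c>0$, depending only on $S$, such that
\[
\Pr\bigl(\tilde S_\epsilon=S\text{ for all }0<\epsilon<c\bigr)
\longrightarrow1\qquad(N\to\infty).
\]
In particular the limit is a statistically consistent estimate of $S$. So
is $\tilde S_\epsilon$ for each fixed $\epsilon\in(0,c)$, and so is
$\tilde S_{\epsilon_N}$ for any positive sequence $\epsilon_N\to0$.
\end{theorem}

\begin{proof}
The limit exists by Lemma \ref{lem:limit}. Put $c=\delta/2$, with $\delta$
as in Corollary \ref{cor:stable}. We show by induction on $|X|$ that
Algorithm \ref{alg:QNJ} returns $S_X$ whenever $\|r-P\|<c$ and
$\epsilon<c$. For $|X|=3$ there is nothing to prove.

Let $|X|\geq4$. Since $\|(r-\epsilon)-P\|<\delta$, Step 2 chooses a cherry
$(i,j)$ of $S_X$. Replacing one leaf of a cherry by the other changes
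neither the topology nor the interior branch of a four-taxon tree. So Lemma
\ref{lem:P} gives $P(ik,lm)=P(jk,lm)$ for distinct
$k,l,m\in X\setminus\{i,j\}$. Step 3 therefore averages two numbers that
are within $c$ of the same probability, and $\|r'-P\|<c$. By induction the
recursive call returns $S_{X'}$, and Step 4 restores $S_X$.

Finally, for the relative frequencies $r$ on $T$, the law of large numbers
gives $\Pr(\|r-P\|<c)\to1$.
\end{proof}

\begin{remark}
The induction is valid for any way of breaking ties and for any consistent
estimate $r$ of $P$. It also holds for $\epsilon=0$, since the tables that
occur then have all entries below $1$. Hence the unperturbed algorithm is
consistent too, and on the exact input $r=P$ the output is $S$ for all
$0\leq\epsilon<c$.
\end{remark}

\section{An example on the choice of $\epsilon$}\label{sect:example}

Kreidl leaves the choice of $\epsilon$ to the particular instance. By
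Theorem \ref{thm:main} one may always take $\epsilon=1/N$. In contrast, the
theorem cannot be strengthened to a constant $c$ that is independent of
$S$.

\begin{proposition}
For every $\epsilon>0$ there is a species tree on $14$ taxa for which
$\Pr(\tilde S_\epsilon=S)\to0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Take the topology $((i,A),(j,B))$, where $A$ and $B$ are binary clades with
six leaves each. In $S$, give the two edges leading to $A$ and $B$ length
$L$, and all other interior edges length $1/L$. Adding the same constant to
the weight of every quartet on four distinct taxa does not affect the
comparison of depths. So we may replace the weights of $P-\epsilon$ by
\[
\log\frac{2/3+\epsilon}{1+\epsilon-P}.
\]
Let $L\to\infty$. By Lemma \ref{lem:P}, this weight tends to
$M=\log(1+\frac{2}{3\epsilon})>0$ for a displayed quartet whose interior
branch contains a long edge. If the interior branch of four taxa contains
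no long edge, the weights of all three of their quartets tend to $0$.

For the non-cherry $(i,j)$, the pairs $\{k,l\}$ inside $A$ or inside $B$
contribute $M$ in the limit, and the others contribute $0$. Its depth
therefore tends to $2\binom62M=30M$. Every cherry lies in $A$ or $B$, say
in $A$. For it, the pairs among the eight taxa outside $A$ contribute $M$,
and the others contribute $0$. Its depth tends to $\binom82M=28M$.

Fix $L$ so large that $(i,j)$ is strictly deeper than every cherry. This
remains true for $r-\epsilon$ when $r$ is close to $P$. So with probability
tending to $1$, the first pair chosen is not a cherry of $S$. By Step 4 it
is a cherry of $\tilde S_\epsilon$.
\end{proof}

\end{document}
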